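\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,mathtools,mathrsfs,hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sS}{\mathscr S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\dr}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\d}{\,\mathrm d}
\renewcommand{\bar}{\overline}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\tr}{tr}
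\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Convergence to the viscosity solution]{Quantitative convergence to the viscosity solution for non-convex Ising spin glasses with external fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean-field spin glasses with several species of $\pm1$ spins, an arbitrary covariance function, and an arbitrary external field on each species. Boursier and Mourrat expressed their limit free energy as an infimum over martingales. We prove that the limit of the enriched free energy is the viscosity solution of the Hamilton--Jacobi equation conjectured by Mourrat, although neither the nonlinearity nor the initial condition need be convex. We also prove that the martingale problem has exactly one minimizer, and that the finite-size error is $O(\sqrt{\log N/N})$. The identification rests on the convexity of the one-spin functional, in any field, with respect to the logarithm of the path. The rate comes from an interpolation in which the path is optimized against a potential built from the minimizing martingale.
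\end{abstract}
\maketitle

\section{Introduction}

This paper concerns mean-field spin glasses with several species of $\pm1$ spins, with external fields, and with a covariance function that may fail to be convex. Boursier and Mourrat \cite{BM} recently wrote the limit free energy of these models as an infimum over Brownian martingales. They solve one Hamilton--Jacobi equation for each value of the magnetization, and then minimize over this value. An earlier conjecture of Mourrat \cite{M21,M23} predicts that the limit is the viscosity solution of a single equation, with no constraint on the magnetization. The first description does not imply the second, since a minimum of viscosity solutions is in general only a supersolution. Here we prove the conjecture for every model covered by \cite{BM}. We also show that the minimizing martingale is unique, and we raise the exponent in the rate of convergence from $1/4$ to $1/2$.

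The model and the notation are those of \cite{BM}. The sites $1,\dots,N$ are split into nonempty species $I_{N,s}$ indexed by a finite set $\sS$, and the proportions $\lambda_{N,s}:=|I_{N,s}|/N$ tend to limits $\lambda_s>0$. The centered Gaussian field $H_N$ on $\{-1,1\}^N$ satisfies
\[
\E[H_N(\si)H_N(\si')]=N\xi(R_N(\si,\si')),\qquad R_{N,s}(\si,\si'):=\frac1N\sum_{i\in I_{N,s}}\si_i\si'_i,
\]
where $\xi:\R^\sS\to\R$ is an everywhere convergent power series with nonnegative coefficients and $\xi(0)=0$. Given $h\in\R^\sS$ and $t\ge0$, the free energy is
\[
F_N(t):=-\frac1N\log\sum_\si2^{-N}\exp\Big(\sqrt{2t}H_N(\si)-Nt\xi(\lambda_N)+\sum_sh_s\sum_{i\in I_{N,s}}\si_i\Big).
\]
A path is a right-continuous increasing map from $[0,1)$ to $\R_+$, where monotonicity is always meant in the wide sense. We write $\cQ_p$ for the set of paths in $L^p$. The enriched free energy $\bar F_N(t,q)$, recalled in Section~\ref{s.prelim}, is defined for $q\in\cQ_1^\sS$ and satisfies $\bar F_N(t,0)=\E F_N(t)$.

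For $a\in\cQ_\infty$ and $T\ge\|a\|_\infty$, put $\zeta_a(v):=|\{r:a(r)\le v\}|$, and let $\Phi_a$ solve the Parisi equation
\[
-\dr_v\Phi_a=\dr_x^2\Phi_a+\zeta_a(v)(\dr_x\Phi_a)^2,\qquad\Phi_a(T,x)=\log\cosh x.
\]
The number $\psi_\circ(a;y):=T-\Phi_a(0,y)$ is independent of $T$, and extends to $a\in\cQ_1$ by continuity. We set
\[
\psi^h(q):=\sum_s\lambda_s\psi_\circ(q_s;h_s),\qquad\cH(p):=\int_0^1\xi(p(r))\d r,\qquad\ep_N:=\sqrt{\frac{\log(N+1)}N}.
\]

\begin{theorem}[Convergence to the viscosity solution]\label{t.main}
Let $f$ be the Lipschitz viscosity solution, in the sense of \cite{CX} and \cite[Section~8.1]{BM}, of
\begin{equation}\label{e.hj}
\dr_tf-\cH(\dr_qf)=0\quad\text{on }\R_+\times\cQ_2^\sS,\qquad f(0,\cdot)=\psi^h.
\end{equation}
Then $\bar F_N$ converges pointwise to $f$. Moreover, for every $\Lambda<\infty$ there is $C<\infty$ such that, for every $N$, every $t\le\Lambda$ and every $q$ with $\|q\|_\infty\le\Lambda$,
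\begin{equation}\label{e.rate}
|\bar F_N(t,q)-f(t,q)|\le C\big(\ep_N+|\lambda_N-\lambda|\big).
\end{equation}
\end{theorem}

To state the next results, we recall the formula of \cite{BM}. The slice $\Omega_{N,k}$ consists of the configurations with exactly $k_s$ positive spins in each species $s$. Its magnetization is $m_{N,k,s}:=2k_s/|I_{N,s}|-1$, and $\bar F_{N,k}$ denotes its enriched free energy without the field $h$. Let $q\in\cQ_\infty^\sS$, and let $T>0$ satisfy $T\ge\|q_s\|_\infty+t\dr_s\xi(\lambda)$ for all $s$. Consider families $\al=(\al_s)$ of $[-1,1]$-valued martingales on $[0,T]$, where $\al_s$ is a martingale for the filtration of a Brownian motion $B_s$. With products of vectors taken coordinatewise, put
\begin{align*}
c_T(\al_s)&:=\E\big[I(\al_s(T))-\sqrt2\al_s(T)B_s(T)\big]+\int_0^T\big(1-\E[\al_s(v)^2]\big)\d v,\\
\cK_\al(x)&:=\sup_{z\in[0,1]^\sS}\Big\{x\cdot(\lambda z)+t\xi(\lambda z)-\sum_s\lambda_s\int_0^T\big(z_s-\E[\al_s(v)^2]\big)_+\d v\Big\},
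\end{align*}
where $I$ is the convex conjugate of $\log\cosh$, and put $\cC_T(\al):=\sum_s\lambda_sc_T(\al_s)$. By \cite[Theorems~1.2 and~10.1]{BM}, the limit free energy at magnetization $m\in[-1,1]^\sS$ is
\begin{equation}\label{e.mart}
f_m(t,q)=\min_{\al(0)=m}\Big\{\cC_T(\al)+\int_0^1\cK_\al(q(r))\d r\Big\},
\end{equation}
and
\begin{equation}\label{e.min}
\hat f(t,q):=\lim_{N\to\infty}\bar F_N(t,q)=\min_{m\in[-1,1]^\sS}\{f_m(t,q)-\lambda\cdot(hm)\}.
\end{equation}
At $q=0$, these two formulas together are \cite[Theorem~1.1]{BM}. As in \cite{CM}, we call a pair $(a,p)$ in $\cQ_\infty^\sS\times\cQ_\infty^\sS$ a critical point if $a=q+t\nabla\xi(p)$ and $p=\dr_q\psi^h(a)$; this derivative is written out in Section~\ref{s.limit}. The value of the pair is
\[
\cJ^h(a,p):=\psi^h(a)+\la q-a,p\ra_{L^2}+t\cH(p).
\]

\begin{theorem}[Uniqueness and selection]\label{t.unique}
Let $t\ge0$ and $q\in\cQ_\infty^\sS$.
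\begin{enumerate}
\item The map $m\mapsto f_m(t,q)$ is strictly convex on $(-1,1)^\sS$. The minimum in \eqref{e.min} is attained at a single point $m^*$, which lies in $(-1,1)^\sS$, and \eqref{e.mart} has a single minimizer for $m=m^*$.
\item The limit $\hat f(t,q)$ is the largest value of $\cJ^h$ at a critical point, and exactly one critical point $(a^*,p^*)$ has this value.
\item The function $\hat f$ is differentiable at $(t,q)$, relative to any set of uniformly bounded paths, with $\dr_q\hat f=p^*$ and $\dr_t\hat f=\cH(p^*)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rate of convergence on the slices]\label{t.slices}
For every $\Lambda<\infty$ there is $C<\infty$ such that, for all $N$, $t\le\Lambda$ and $\|q\|_\infty\le\Lambda$,
\[
\max_k|\bar F_{N,k}(t,q)-f_{m_{N,k}}(t,q)|\le C\big(\ep_N+|\lambda_N-\lambda|\big).
\]
\end{theorem}

For the random free energy, the exponent $1/2$ cannot be improved.

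\begin{corollary}[Order of the total error]\label{c.sharp}
Suppose that $t>0$, that $\xi\not\equiv0$, that no $h_s$ vanishes, and that $|\lambda_N-\lambda|=O(N^{-1/2})$. There are $c,C\in(0,\infty)$ such that, for all large $N$,
\[
\frac cN\le\E\big[(F_N(t)-f(t,0))^2\big]\le\frac{C\log N}N.
\]
\end{corollary}

We do not claim that \eqref{e.rate} is optimal for the averaged free energy. We also make no claim about other spin distributions, since Section~\ref{s.log} uses that the spins are $\pm1$.

\medskip
\noindent\textbf{Proof ideas.} For a large field $y$, the function $\psi_\circ(\cdot;y)$ is not convex \cite[Section~6]{M21}, and this is why the Hopf formula does not apply to \eqref{e.hj}. We show that it is always convex as a function of $\log a$. As in the proof of \cite[Proposition~6.10]{BM}, we check that a Hessian has nonpositive entries off the diagonal and nonnegative row sums; see also \cite{CIM,Ho1} for convexity at zero field. In logarithmic coordinates, the row sums describe a dilation of the path. Their sign follows from a new estimate, which says that the mean squared magnetization grows at most quadratically with the field.

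Since its coefficients are nonnegative, $\xi$ is also convex in logarithmic coordinates. This is the weighted arithmetic--geometric mean inequality, which has been used for balanced models in \cite{BS}. To compare two magnetizations, we move $(a,p)$ while keeping each product $a_sp_s$ fixed. The increments of $\log a_s$ and $\log p_s$ are then opposite, and the linear terms in the two convexity inequalities cancel. This gives the strict convexity of $f_m$ in $m$, from which we deduce that $\hat f$ is a classical solution of \eqref{e.hj} on bounded paths.

For the rate, we use the Brascamp--Lieb estimates that originate in \cite{AL}, in the form given in \cite{BM}. They need a bound on certain response matrices. In \cite{BM,CCM}, this bound is obtained by adding a slope $\kappa$ to the path, and the total error $\kappa+(\kappa N)^{-1/3}$ is at best $N^{-1/4}$. We instead optimize the path, at each step of an interpolation, against a convex potential built from the minimizer of \eqref{e.mart}. The optimality condition bounds the response matrices locally at every level, and this allows us to average the overlap over intervals adapted to its growth. This is an adaptive interpolation in the broad sense of \cite{BaM,CCM}, and it gives the upper bound on $\bar F_{N,k}$. The lower bound uses the joint convexity of $\bar F_{N,k}$ proved in \cite{BCHIM}, together with an entropy comparison with independent spins.

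\medskip
We close with the most closely related results. The bound $\liminf\bar F_N\ge f$ goes back to \cite{M21,M23}. For non-convex $\xi$, convergence to the solution of the unconstrained equation was known at high temperature \cite{CI}, for $h=0$ \cite{CIM}, for spherical spins \cite{CMs}, and for bipartite models in which one layer consists of Ising spins without field \cite{CMp}. To our knowledge, it was open already for $\xi(x)=x_1x_2$ with general fields on both layers. The limit is a critical value by \cite{C,CM}, and Theorem~\ref{t.unique} says which one. Uniqueness results for convex models are in \cite{AC,CIM2}. The formulas \eqref{e.mart} and \eqref{e.min} were extended to general spins in \cite{BCHIM}, still as a minimum over constrained problems. The best rate we know of for non-convex Ising models is $N^{-1/4}$, proved for $h=0$ in \cite[Theorem~2]{CCM}. With fields, \cite[Propositions~7.5 and~8.5]{BM} give $(\log N/N)^{1/4}$; see also \cite{Ho2}. We do not aim to improve on the estimates of \cite{AL}, which are specific to the Sherrington--Kirkpatrick model without field.

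\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s.prelim} collects the results of \cite{BM} on the limit objects. Section~\ref{s.log} proves the convexity in the logarithm of the path. Section~\ref{s.crit} proves Theorem~\ref{t.unique} and the identity $\hat f=f$. Sections~\ref{s.lower} and~\ref{s.upper} prove the two halves of Theorem~\ref{t.slices}, and Section~\ref{s.end} returns to the full model.

\section{The enriched free energy and its limit on a slice}\label{s.prelim}

\subsection{The enriched free energy}
An $n$-step path is constant on each interval $[j/n,(j+1)/n)$, and its $n$ values are positive and strictly increasing in each coordinate. Let $(\mathsf v_\gamma)_{\gamma\in\mathbb N^{n-1}}$ be a Poisson--Dirichlet cascade with parameters $1/n,\dots,(n-1)/n$. We write $\gamma\wedge\gamma'$ for the depth of the last common ancestor of two leaves, divided by $n$. For an $n$-step path $q$, let $(x_\gamma)$ be a centered Gaussian family in $\R^N$, independent across sites and independent of $H_N$ and of the cascade, with $\E[x_{\gamma,i}x_{\gamma',i}]=2q_s(\gamma\wedge\gamma')$ for $i\in I_{N,s}$. For a nonzero weight $W:\{-1,1\}^N\to\R_+$, set
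\begin{equation}\label{e.enriched}
\bar F_N[W](t,q):=t\xi(\lambda_N)+\lambda_N\cdot q(1-)-\frac1N\E\log\sum_{\gamma,\si}\mathsf v_\gamma W(\si)e^{\sqrt{2t}H_N(\si)+x_\gamma\cdot\si}.
\end{equation}
This is Lipschitz in $t$ and $1$-Lipschitz in $q$ for the $L^1$ norm. Its extension to $\cQ_1^\sS$ is the free energy of \cite{BM}, by \cite[Proposition~A.8]{BM}. The weight $2^{-N}\exp(\sum_sh_s\sum_{i\in I_{N,s}}\si_i)$ gives $\bar F_N$, and the weight $2^{-N}\mathbf 1_{\Omega_{N,k}}$ gives $\bar F_{N,k}$.

\subsection{One spin}
For $a\in\cQ_\infty$ and $m\in[-1,1]$, let $g_m(a):=\sup_y\{\psi_\circ(a;y)+ym\}$. If $|m|<1$, a single number $y=y(a,m)$ satisfies $\dr_x\Phi_a(0,y)=m$. We then define
\begin{equation}\label{e.sde}
\mathrm dX_v=2\zeta_a(v)\dr_x\Phi_a(v,X_v)\d v+\sqrt2\d B_v,\quad X_0=y(a,m),\qquad M^{a,m}_v:=\dr_x\Phi_a(v,X_v).
\end{equation}
Since $\dr_x\Phi_a(v,\cdot)=\tanh$ for $v\ge\|a\|_\infty$, these processes do not depend on the horizon, and they are defined for all $v\ge0$. We put $M^{a,\pm1}:=\pm1$, and
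\[
\varrho_{a,m}(v):=\E[(M_v^{a,m})^2],\qquad z_{a,m}(r):=\varrho_{a,m}(a(r)).
\]
We use the following facts from \cite[Section~6]{BM}, where $a,b\in\cQ_\infty$ and $\|a\|_\infty\le T$.
\begin{itemize}
\item[(S1)] We have $0<\dr_x^2\Phi_a\le1-(\dr_x\Phi_a)^2$ and $\dr_x\Phi_a(v,x)\ge\tanh(x-2T)$. For $|m|<1$, we have $\mathrm dM_v^{a,m}=\sqrt2\,\dr_x^2\Phi_a(v,X_v)\d B_v$. Hence $\varrho_{a,m}$ is $C^1$, with $\varrho_{a,m}(0)=m^2$, $\varrho_{a,m}<1$ and $0<\varrho_{a,m}'\le2$ (Lemmas~6.1, 6.2 and~6.4).
\item[(S2)] We have $g_m(a)\ge\psi_\circ(a;y)+ym$, with equality if and only if $m=\dr_x\Phi_a(0,y)$ (Lemma~6.7).
\item[(S3)] Every $[-1,1]$-valued Brownian martingale $\al$ on $[0,T]$ with $\al(0)=m$ satisfies
\[
g_m(a)\le c_T(\al)+\int_0^1\int_0^{a(r)}\E[\al(v)^2]\d v\d r,
\]
with equality if and only if $\al=M^{a,m}$ (Proposition~6.6).
\item[(S4)] The function $g_m$ is convex and $1$-Lipschitz for the $L^1$ norm. The right derivative of $\theta\mapsto g_m(a+\theta(b-a))$ at $0$ is $\int_0^1z_{a,m}(b-a)$ (Proposition~6.10).
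\item[(S5)] Let $a_n\to a$ in $L^1$, with $a_n\le T$, and let $m_n\to m\in(-1,1)$. Then $\dr_x\Phi_{a_n}\to\dr_x\Phi_a$ uniformly, $y(a_n,m_n)\to y(a,m)$, and $\varrho_{a_n,m_n}\to\varrho_{a,m}$ uniformly on $[0,T]$. In particular, $z_{a_n,m_n}\to z_{a,m}$ in $L^1$ (Lemma~6.3 and Corollary~6.8).
\end{itemize}
Corollary~6.8 of \cite{BM} is stated for $m_n=m$. Its proof, by Gronwall's inequality, only uses the convergence of the drifts and of the starting points in \eqref{e.sde}, so it gives (S5).

\subsection{The Hopf formula}\label{s.limit}
For $m\in[-1,1]^\sS$ and $a\in\cQ_\infty^\sS$, put
\[
\psi_m(a):=\sum_s\lambda_sg_{m_s}(a_s),\qquad\nabla\psi_m(a):=(\lambda_sz_{a_s,m_s})_{s\in\sS}.
\]
The derivative $\dr_q\psi^h(a)$ in the introduction is $\nabla\psi_m(a)$ with $m_s=\dr_x\Phi_{a_s}(0,h_s)$. Let $\mathcal P$ be the set of $p\in\cQ_\infty^\sS$ with $p_s\le\lambda_s$ for all $s$; it is compact in $L^1$. From now on we drop the subscript from $\la\cdot,\cdot\ra_{L^2}$. By \cite[Lemma~9.2]{BM},
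\begin{equation}\label{e.hopf}
f_m(t,q)=\sup_{p\in\mathcal P}\{\la q,p\ra+t\cH(p)-\psi_m^*(p)\},\qquad\psi_m^*(p):=\sup_{b\in\cQ_\infty^\sS}\{\la b,p\ra-\psi_m(b)\}.
\end{equation}
By \cite[Section~8.3]{BM},
\begin{equation}\label{e.lipm}
m\mapsto f_m(t,q)-\sum_s\lambda_sI(m_s)\quad\text{is Lipschitz, uniformly over bounded }(t,q).
\end{equation}
In particular, $f_m(t,q)$ is jointly continuous in $(t,q,m)$.

\section{Convexity in the logarithm of the path}\label{s.log}

All paths in this section are scalar. The main result is the following tangent inequality.

\begin{proposition}[Logarithmic tangent inequality]\label{p.log}
Let $a,b\in\cQ_\infty$ vanish on the same set, and suppose that $a\log(a/b)$ is bounded on $\{a>0\}$. Let $y\in\R$ and $m:=\dr_x\Phi_a(0,y)$. Then
\[
\psi_\circ(b;y)\ge\psi_\circ(a;y)+\int_{\{a>0\}}a\,z_{a,m}\log\frac ba.
\]
The inequality is strict if $y\ne0$ and $a\ne b$.
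\end{proposition}

\subsection{Two consequences of the maximum principle}
Let $\zeta:[0,T]\to\R_+$ be a step function, let $\beta>0$, and let $v_0\in(0,T]$. Define $\mu$ on $[0,T]\times\R$ and $u$ on $[0,v_0]\times\R$ by
\begin{equation}\label{e.mu}
\cL\mu=0,\quad\mu(T,x)=\tanh(\beta x),\qquad\cL u=0,\quad u(v_0,\cdot)=\mu(v_0,\cdot)^2,
\end{equation}
where $\cL:=\dr_v+\dr_x^2+2\zeta\mu\,\dr_x$. On each interval where $\zeta$ is constant, the Cole--Hopf transform solves these equations explicitly. Both functions are bounded and continuous, together with all their derivatives in $x$. The function $\mu$ is odd in $x$, and $u$ is even. If $\zeta=\zeta_a$ and $\beta=1$, then $\mu=\dr_x\Phi_a$, and It\^o's formula gives
\begin{equation}\label{e.u}
u(0,y(a,m))=\varrho_{a,m}(v_0).
\end{equation}

We use the maximum principle in the following form, which follows from the Feynman--Kac formula. Suppose that a bounded function $w$ satisfies $\cL w+cw\le0$ with $c$ bounded, and is nonnegative at the final time. Then $w\ge0$. The same holds on the half-line $x\ge0$ if $w$ vanishes at $x=0$. Comparisons like those of the next lemma appear in \cite{P,WKC}; we give a proof because we need to vary $\beta$.

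\begin{lemma}[Signs and comparison]\label{l.compare}
For $x\ge0$, the functions $\mu$, $\dr_x\mu$, $\mu-x\dr_x\mu$ and $\dr_xu$ are nonnegative. If $\tilde\zeta\ge\zeta$ and $\tilde\beta\ge\beta$, then the corresponding solution satisfies $\tilde u\ge u$.
\end{lemma}

\begin{proof}
Differentiating \eqref{e.mu} gives
\[
(\cL+2\zeta\dr_x\mu)\dr_x\mu=0,\qquad(\cL+6\zeta\dr_x\mu)\dr_x^2\mu=0,\qquad(\cL+2\zeta\dr_x\mu)\dr_xu=0.
\]
The first equation yields $\dr_x\mu\ge0$ on $\R$, so $\mu\ge0$ for $x\ge0$. The functions $-\dr_x^2\mu$ and $\dr_xu$ are odd, and they are nonnegative on the half-line at their final times. They are therefore nonnegative on the half-line at all times. The concavity of $\mu$ there gives $\mu\ge x\dr_x\mu$.

Let $\tilde\cL$ be the operator associated with $(\tilde\zeta,\tilde\beta)$. For $x\ge0$,
\[
(\tilde\cL+2\tilde\zeta\dr_x\mu)(\tilde\mu-\mu)=-2(\tilde\zeta-\zeta)\mu\,\dr_x\mu\le0,
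\]
so $\tilde\mu\ge\mu\ge0$ there. By parity, $\tilde\cL(\tilde u-u)=-2(\tilde\zeta\tilde\mu-\zeta\mu)\dr_xu\le0$ on all of $\R$. Since $\tilde u\ge u$ at time $v_0$, the conclusion follows.
\end{proof}

\begin{lemma}[Subquadratic growth in the field]\label{l.growth}
For all $y>0$ and $T>0$, there is a continuous function $\vartheta:(0,T]\to(0,1]$ with the following property. If $\beta=1$ and $\zeta=\zeta_a$ for a path $a\le T$ with finitely many values, then
\[
2u(0,y)-y\,\dr_xu(0,y)\ge\vartheta(v_0).
\]
\end{lemma}

\begin{proof}
Let $D:=2u-x\dr_xu$. We compute
\[
\cL D=-2\dr_x^2u-2\zeta(\mu-x\dr_x\mu)\dr_xu,\qquad\dr_xD=\dr_xu-x\dr_x^2u.
\]
The term $\dr_x^2u$ has no sign, but a singular drift removes it. Indeed, for $x>0$, Lemma~\ref{l.compare} gives
\begin{equation}\label{e.D}
\cL D-\frac2x\dr_xD=-\Big(\frac2x+2\zeta(\mu-x\dr_x\mu)\Big)\dr_xu\le0.
\end{equation}
At time $v_0$, we have $D=2\mu(\mu-x\dr_x\mu)\ge0$ for $x\ge0$. By (S1), there is $x_*$, depending only on $T$, such that $D(v_0,x)\ge1$ for $x\ge x_*$.

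Let $0<\eta<y/2$. Let $Y$ solve $\mathrm dY_v=(2\zeta(v)\mu(v,Y_v)-2/Y_v)\d v+\sqrt2\d B_v$ from $Y_0=y$, until the time $\tau$ at which it reaches $\eta$. Up to that time its drift is bounded. The functions $D$ and $\dr_xD$ grow at most linearly, and $D(\cdot,\eta)\ge-\eta\|\dr_xu\|_\infty$. It\^o's formula and \eqref{e.D} thus give
\[
D(0,y)\ge\mathbb P(\tau>v_0,\ Y_{v_0}\ge x_*)-\eta\|\dr_xu\|_\infty.
\]
Let $\vartheta(v_0)$ be the probability that $y+\sqrt2B_v-4v/y$ stays above $y/2$ on $[0,v_0]$ and ends above $x_*$. It is positive and continuous in $v_0>0$. The drift of $Y$ is at least $-4/y$ while $Y\ge y/2$. On the event just described, $Y$ therefore stays above this process, so that $\tau>v_0$ and $Y_{v_0}\ge x_*$. We conclude by letting $\eta\to0$.
\end{proof}

\subsection{The Hessian in logarithmic coordinates}

\begin{proof}[Proof of Proposition~\ref{p.log}]
By symmetry we may take $y\ge0$. Fix $T>\max(\|a\|_\infty,\|b\|_\infty)+1$. Let $\vartheta$ be given by Lemma~\ref{l.growth} if $y>0$, and let $\vartheta:=0$ if $y=0$. The inequality of that lemma holds in both cases.

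\step{Step 1: step paths.}
Suppose that $a$ is an $n$-step path with values $a_1<\dots<a_n<T$. By the Cole--Hopf recursion, $\Psi:=n\psi_\circ(a;y)$ is a smooth function of $(\log a_1,\dots,\log a_n)$. Let $u_i$ be the function $u$ for $\zeta=\zeta_a$, $\beta=1$ and $v_0=a_i$. By (S2), the function $g_m-ym-\psi_\circ(\cdot;y)$ is minimal at $a$. Hence (S4) and \eqref{e.u} give $\dr_i\Psi=a_iu_i(0,y)$.

For $j\ne i$, an increase of $a_j$ decreases $\zeta_a$ and does not change $a_i$. Lemma~\ref{l.compare} thus gives $\dr_j\dr_i\Psi\le0$.

Next, replace $a$ by $\beta^2a$ and $T$ by $\beta^2T$, with $\beta\ge1$, and call $\mu^\beta$ and $u_i^\beta$ the resulting functions. The rescaled functions $\mu^\beta(\beta^2v,\beta x)$ and $u_i^\beta(\beta^2v,\beta x)$ solve \eqref{e.mu} with the coefficient $\beta\zeta_a$, the final datum $\tanh(\beta x)$, and $v_0=a_i$. By Lemma~\ref{l.compare},
\[
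\beta^2a_i\,u_i^\beta(0,y)\ge\beta^2a_i\,u_i(0,y/\beta),
\]
with equality at $\beta=1$. We differentiate with respect to $\log\beta^2$ at this point and apply Lemma~\ref{l.growth}:
\[
\sum_j\dr_j\dr_i\Psi\ge a_i\Big(u_i(0,y)-\frac y2\dr_xu_i(0,y)\Big)\ge\bar\vartheta(a_i),\qquad\text{where }\bar\vartheta(v):=\frac v2\vartheta(v).
\]
For every $e\in\R^n$, it follows that
\[
e\cdot\nabla^2\Psi\,e=\sum_ie_i^2\sum_j\dr_j\dr_i\Psi-\sum_{i<j}(e_i-e_j)^2\dr_j\dr_i\Psi\ge\sum_i\bar\vartheta(a_i)e_i^2.
\]
If $b$ is another $n$-step path below $T$, then so is $a^{1-\theta}b^\theta$ for $\theta\in[0,1]$. Taylor's formula gives
\begin{equation}\label{e.taylor}
\psi_\circ(b;y)\ge\psi_\circ(a;y)+\int_0^1a\,z_{a,m}\log\frac ba\d r+\int_0^1(1-\theta)\int_0^1\bar\vartheta(a^{1-\theta}b^\theta)\log^2\frac ba\d r\d\theta.
\end{equation}

\step{Step 2: general paths.}
By approximation and (S5), inequality \eqref{e.taylor} holds for all paths with values in a compact subset of $(0,T)$. For $a,b$ as in the statement, we apply it to $a+\eta$ and $b+\eta$, and let $\eta\downarrow0$. Both integrands vanish on $\{a=0\}$. Elsewhere, the quantity $(a+\eta)|\log\frac{b+\eta}{a+\eta}|$ is at most $b-a$ if $b\ge a$. If $b<a$, it is decreasing in $\eta$, and thus at most $a\log(a/b)$. The first integral therefore converges, by (S5) and dominated convergence. We apply Fatou's lemma to the second one. The resulting lower bound is nonnegative, and it is positive when $y\ne0$ and $a\ne b$.
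\end{proof}

\subsection{Prescribing the product of the path and the derivative}

\begin{lemma}[Paths with a given product]\label{l.product}
For all $m\in[-1,1]$ and $w\in\cQ_\infty$, there is $b\in\cQ_\infty$ such that $b\,z_{b,m}=w$.
\end{lemma}

\begin{proof}
If $|m|=1$, take $b=w$. Otherwise, we first choose $T$ such that $T\varrho_{b,m}(T)\ge\|w\|_\infty$ for every path $b\le T$. For $m\ne0$, this is possible because $\varrho_{b,m}\ge m^2$. For $m=0$, we have $y(b,0)=0$. Comparing $\zeta_b$ with the zero function in Lemma~\ref{l.compare} gives $\varrho_{b,0}(T)\ge\E\tanh^2(\sqrt2B_T)$ for step paths, hence for all $b\le T$ by (S5). So any large $T$ will do.

The map $v\mapsto v\varrho_{b,m}(v)$ is continuous and strictly increasing, and it vanishes at $0$. Let $\hat b(r)\in[0,T]$ be the point at which it takes the value $w(r)$. Then $\hat b$ is a path, and $b\mapsto\hat b$ is continuous in $L^1$ by (S5). The paths bounded by $T$ form a compact convex subset of $L^1$, so Schauder's theorem provides a fixed point.
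\end{proof}

\section{Selection of the critical point and the viscosity solution}\label{s.crit}

Fix $t\ge0$ and $q\in\cQ_\infty^\sS$, and let $T$ be as in \eqref{e.mart}. For $m\in[-1,1]^\sS$, put
\[
\cJ_m(a,p):=\psi_m(a)+\la q-a,p\ra+t\cH(p).
\]
By (S4) and \eqref{e.hopf},
\begin{equation}\label{e.below}
p=\nabla\psi_m(a)\quad\Longrightarrow\quad\psi_m^*(p)=\la a,p\ra-\psi_m(a)\ \text{ and }\ \cJ_m(a,p)\le f_m(t,q).
\end{equation}
We call $(a,p)$ $m$-critical if $a=q+t\nabla\xi(p)$ and $p=\nabla\psi_m(a)$. We call it $m$-optimal if in addition $\cJ_m(a,p)=f_m(t,q)$; in that case, $p$ is a maximizer in \eqref{e.hopf}.

\subsection{The optimizers at fixed magnetization}

\begin{proposition}[Optimal pairs]\label{p.pair}
An $m$-optimal pair exists for every $m\in[-1,1]^\sS$. If $m\in(-1,1)^\sS$, this pair $(a,p)$ is unique, and $(M^{a_s,m_s})_s$ is the only minimizer in \eqref{e.mart}. For $m\in(-1,1)^\sS$ and uniformly bounded $q$, the pair is a continuous function of $(t,q,m)$, with the $L^1$ topology on paths.
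\end{proposition}

\begin{proof}
\step{Step 1: existence.}
The function $\psi_m^*$ is convex and lower semicontinuous, so the maximizers in \eqref{e.hopf} form a nonempty compact set. Among them, choose $p$ for which $\sum_s\int_0^1rp_s(r)\d r$ is largest. Let $a:=q+t\nabla\xi(p)$, which belongs to $\cQ_\infty^\sS$, and let $\hat p:=\nabla\psi_m(a)$. Comparing $p$ with $p+\eta(\hat p-p)$ and letting $\eta\downarrow0$, we obtain
\[
\la a,p\ra-\psi_m^*(p)\ge\la a,\hat p\ra-\psi_m^*(\hat p)=\psi_m(a).
\]
Thus $a$ attains the supremum that defines $\psi_m^*(p)$. By (S4), $\la\hat p-p,b-a\ra\ge0$ for every $b\in\cQ_\infty^\sS$. Since this set is a convex cone,
\begin{equation}\label{e.dual}
\la\hat p-p,a\ra=0,\qquad\la\hat p-p,b\ra\ge0\quad\text{for all }b\in\cQ_\infty^\sS.
\end{equation}
The equality gives $\psi_m^*(\hat p)=\psi_m^*(p)$. The inequality, applied to $b=q+t\nabla\xi(p+\theta(\hat p-p))$ and integrated over $\theta\in[0,1]$, then shows that $\hat p$ is also a maximizer. By the choice of $p$,
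\[
0\ge\sum_s\int_0^1r(\hat p_s-p_s)(r)\d r=\sum_s\int_0^1\Big(\int_u^1(\hat p_s-p_s)\Big)\d u.
\]
The inner integrals are nonnegative by \eqref{e.dual}, so they vanish. Hence $\hat p=p$, and $(a,p)$ is $m$-optimal.

\step{Step 2: each optimal pair determines every minimizer.}
Let $m\in(-1,1)^\sS$, let $(a,p)$ be any $m$-optimal pair, and write $p=\lambda z$. Let $\al$ be any minimizer in \eqref{e.mart}. For $c\in\R$, put
\begin{equation}\label{e.conj}
\varphi_s(c):=\max_{0\le x\le T}\Big\{cx-\int_0^x\E[\al_s(v)^2]\d v\Big\}=\int_0^T\big(c-\E[\al_s(v)^2]\big)_+\d v.
\end{equation}
Let $b\in\cQ_\infty^\sS$ be such that, for almost every $r$, the number $b_s(r)$ is a maximizer in \eqref{e.conj} for $c=z_s(r)$. Such a path exists, because the smallest maximizer increases with $c$. By (S3),
\begin{equation}\label{e.chain}
\begin{aligned}
f_m(t,q)&\le\la q-b,p\ra+t\cH(p)+\psi_m(b)\\
&\le\cC_T(\al)+\int_0^1\Big(q\cdot p+t\xi(p)-\sum_s\lambda_s\varphi_s(z_s)\Big)\d r\\
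&\le\cC_T(\al)+\int_0^1\cK_\al(q(r))\d r=f_m(t,q).
\end{aligned}
\end{equation}
All of these are therefore equalities. In particular, $z(r)$ attains the supremum in $\cK_\al(q(r))$ for almost every $r$. Recall that $z_s(r)<1$. If $z_s(r)>0$, the first-order condition says that $q_s(r)+t\dr_s\xi(p(r))=a_s(r)$ is a subgradient of $\varphi_s$ at $z_s(r)$. Equivalently, $a_s(r)$ is a maximizer in \eqref{e.conj}. If $z_s(r)=0$, then $a_s(r)=0$ by (S1), and this is again a maximizer. We may thus take $b=a$ in \eqref{e.chain}. The equality case of (S3) gives $\al_s=M^{a_s,m_s}$ for all $s$. Hence the minimizer is unique.

\step{Step 3: the minimizer determines the pair.}
This argument follows the proof of strict convexity in \cite{AC}. By \eqref{e.sde},
\[
\operatorname{arctanh}\al_s(T)-\sqrt2B_s(T)=y(a_s,m_s)+2\int_0^T\zeta_{a_s}(v)\al_s(v)\d v.
\]
If $(a',p')$ is another optimal pair, then $\int_0^T(\zeta_{a_s}-\zeta_{a'_s})\al_s\d v$ is deterministic. By integration by parts, its variance is
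\[
\int_0^T\Big(\int_v^T(\zeta_{a_s}-\zeta_{a_s'})\Big)^2\varrho_{a_s,m_s}'(v)\d v.
\]
Since $\varrho'_{a_s,m_s}>0$, we get $a=a'$, and then $p=p'$.

\step{Step 4: continuity.}
Along a convergent sequence of parameters, the optimal pairs stay in a compact set. By (S5) and the continuity of $f_m(t,q)$, every limit point is optimal for the limit parameters. Uniqueness then gives convergence.
\end{proof}

\subsection{Comparing two magnetizations}

\begin{proposition}[Every critical pair gives a lower bound]\label{p.key}
Let $m\in(-1,1)^\sS$, let $(a,p)$ be $m$-critical, and put $y_s:=y(a_s,m_s)$. For every $m'\in[-1,1]^\sS$ different from $m$,
\[
f_{m'}(t,q)>\cJ_m(a,p)+\sum_s\lambda_sy_s(m'_s-m_s).
\]
\end{proposition}

\begin{proof}
Put $w_s:=a_sz_{a_s,m_s}$. By Lemma~\ref{l.product}, there are paths $b_s$ with $b_sz_{b_s,m'_s}=w_s$. With $p':=\nabla\psi_{m'}(b)$, we have
\begin{equation}\label{e.same}
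b_sp'_s=a_sp_s=\lambda_sw_s.
\end{equation}
The functions $\varrho$ are positive on $(0,\infty)$, so $a_s$, $b_s$ and $w_s$ vanish on the same set. By (S1), $b_s\ge w_s\ge ca_s^2$ for some $c>0$. Hence $a_s\log(a_s/b_s)$ is bounded, and Proposition~\ref{p.log} applies to $(a_s,b_s)$. Below, $w_s\log(b_s/a_s)$ is read as zero where $w_s=0$.

Fix $r$, and expand $q(r)\cdot x+t\xi(x)=\sum_\nu c_\nu x^\nu$ over multi-indices $\nu$, with $c_\nu\ge0$. We omit the argument $r$. By criticality, $\sum_\nu\nu_sc_\nu p^\nu=a_sp_s=\lambda_sw_s$. If $c_\nu p^\nu>0$, then $w_s>0$ for every $s$ with $\nu_s\ge1$. For such $\nu$, \eqref{e.same} and the inequality $e^x\ge1+x$ give
\[
c_\nu(p')^\nu=c_\nu p^\nu\prod_{s:\nu_s\ge1}\Big(\frac{a_s}{b_s}\Big)^{\nu_s}\ge c_\nu p^\nu\Big(1-\sum_{s:\nu_s\ge1}\nu_s\log\frac{b_s}{a_s}\Big).
\]
For the other $\nu$, we use $c_\nu(p')^\nu\ge0$. Summing over $\nu$ yields
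\[
q\cdot p'+t\xi(p')\ge q\cdot p+t\xi(p)-\sum_s\lambda_sw_s\log\frac{b_s}{a_s}.
\]
We integrate in $r$, and use \eqref{e.below} and $\la b,p'\ra=\la a,p\ra$, to get
\[
f_{m'}(t,q)\ge\cJ_{m'}(b,p')\ge\cJ_m(a,p)+\sum_s\lambda_s\Big[g_{m'_s}(b_s)-g_{m_s}(a_s)-\int_0^1w_s\log\frac{b_s}{a_s}\Big].
\]
By (S2) and Proposition~\ref{p.log},
\[
g_{m'_s}(b_s)-y_sm'_s\ge\psi_\circ(b_s;y_s)\ge g_{m_s}(a_s)-y_sm_s+\int_0^1w_s\log\frac{b_s}{a_s}.
\]
So each bracket is at least $y_s(m'_s-m_s)$. Equality requires that $m'_s=\dr_x\Phi_{b_s}(0,y_s)$, and that $b_s=a_s$ or $y_s=0$. If $b_s=a_s$, this gives $m_s'=m_s$. If $y_s=0$, it gives $m'_s=0=m_s$. The inequality is thus strict for every species with $m'_s\ne m_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.unique}]
For $m\in(-1,1)^\sS$, let $(a(m),p(m))$ be the $m$-optimal pair, and let $y_s(m):=y(a_s(m),m_s)$. Proposition~\ref{p.key} gives
\begin{equation}\label{e.support}
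f_{m'}(t,q)>f_m(t,q)+(\lambda y(m))\cdot(m'-m)\qquad\text{for all }m'\ne m.
\end{equation}
This proves the strict convexity. Let $m^*$ be a minimizer in \eqref{e.min}. It lies in the open cube, by \eqref{e.lipm} and because $I'$ diverges at $\pm1$. It is therefore unique, and Proposition~\ref{p.pair} completes the proof of (1).

By \eqref{e.support} with $m'=m^*$ and the minimality of $m^*$, we have $(\lambda(y(m)-h))\cdot(m-m^*)\ge0$ for all $m\in(-1,1)^\sS$. The map $y$ is continuous, by Proposition~\ref{p.pair} and (S5). Letting $m$ approach $m^*$ from every direction shows that $y(m^*)=h$. Hence $(a^*,p^*):=(a(m^*),p(m^*))$ is a critical point, and its value is $\hat f(t,q)$ by (S2).

Now let $(a,p)$ be any critical point. It is $m$-critical for $m_s:=\dr_x\Phi_{a_s}(0,h_s)$, and $\cJ^h(a,p)=\cJ_m(a,p)-\lambda\cdot(hm)$. If $m\ne m^*$, then Proposition~\ref{p.key} with $m'=m^*$ gives $\cJ^h(a,p)<\hat f(t,q)$. If $m=m^*$, then $\cJ^h(a,p)\le\hat f(t,q)$ by \eqref{e.below}, with equality only for the optimal pair. This proves (2).

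For (3), we display the dependence on $(t,q)$. Given $(t',q')$, put $\ell(p):=(t'-t)\cH(p)+\la q'-q,p\ra$. By \eqref{e.min} and \eqref{e.hopf},
\[
\ell\big(p(t,q,m^*(t',q'))\big)\le\hat f(t',q')-\hat f(t,q)\le\ell\big(p(t',q',m^*(t,q))\big).
\]
Let $(t',q')\to(t,q)$, with $q'$ uniformly bounded. Then $m^*(t',q')\to m^*(t,q)$, by uniqueness. By Proposition~\ref{p.pair}, both arguments of $\ell$ tend to $p^*$ in $L^1$, and hence in $L^2$ since they are bounded. This proves (3).
\end{proof}

\subsection{Identification of the viscosity solution}\label{s.visc}
We recall the approximation scheme of \cite{CX}, as stated in \cite[Section~8.1 and Theorem~8.1]{BM}. Let $n$ be a power of two. Let $\mathsf C_n$ be the cone of $x\in(\R_+^\sS)^n$ with $x_1\le\dots\le x_n$, with the scalar product $\frac1n\sum_jx_j\cdot x_j'$. Let $\iota_nx$ be the path with value $x_j$ on $[\frac{j-1}n,\frac jn)$, and let $\pi_np$ be the vector of the averages of $p$ over these intervals. The scheme uses a Lipschitz function $\mathsf H_n$ which is increasing for the order induced by the dual cone $\mathsf C_n^*$, and which equals $\cH(\iota_nx)$ when $\iota_nx\in\mathcal P$. The equation $\dr_tu=\mathsf H_n(\nabla u)$ on $\mathsf C_n$ satisfies the comparison principle for Lipschitz functions. Its solution $f^{(n)}$ with initial condition $\psi^h\circ\iota_n$ satisfies $f^{(n)}(t,\pi_nq)\to f(t,q)$ for all $q\in\cQ_2^\sS$.

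These statements require $\psi^h$ to be $1$-Lipschitz in $L^1$ and increasing for the dual cone of $\cQ_2^\sS$. This holds because $\psi^h=\inf_m\{\psi_m-\lambda\cdot(hm)\}$, and each $\psi_m$ has these properties by \cite[Corollary~6.11]{BM}.

\begin{proposition}[The limit is the viscosity solution]\label{p.visc}
We have $\hat f=f$ on $\R_+\times\cQ_2^\sS$.
\end{proposition}

\begin{proof}
The function $u(t,x):=\hat f(t,\iota_nx)$ is Lipschitz, and $u(0,\cdot)=\psi^h\circ\iota_n$. By Theorem~\ref{t.unique}, it is differentiable relative to $\R_+\times\mathsf C_n$, with $\dr_tu=\cH(p^*)$ and $\nabla u=\pi_np^*$. Since $p^*$ is increasing and bounded, $\|p^*-\iota_n\pi_np^*\|_{L^1}\le1/n$. Hence $|\dr_tu-\mathsf H_n(\nabla u)|\le C/n$ everywhere, with $C$ depending only on $\xi$.

Let $\phi$ be smooth, and suppose that $u-\phi$ has a local maximum at a point of $(0,\infty)\times\mathsf C_n$. At this point, $\dr_t\phi=\dr_tu$ and $\nabla\phi-\nabla u\in\mathsf C_n^*$. By the monotonicity of $\mathsf H_n$, we get $\dr_t\phi-\mathsf H_n(\nabla\phi)\le C/n$. At a local minimum, the same argument gives the lower bound $-C/n$. Thus $u-Ct/n$ is a subsolution and $u+Ct/n$ is a supersolution, and so $|u-f^{(n)}|\le Ct/n$. We evaluate at $x=\pi_nq$ and let $n\to\infty$.
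\end{proof}

\section{The lower bound on a slice}\label{s.lower}

In this section and the next, $N$ and $k$ are fixed and $m:=m_{N,k}$. All limit objects are computed with $\lambda_N$ in place of $\lambda$, and we simply write $\lambda$ for this vector. We assume that $t\le\Lambda$ and $\|q\|_\infty\le\Lambda$, and we put $T:=1+\Lambda+\Lambda\max_s\dr_s\xi(1,\dots,1)$. The constants $C$ depend only on $\xi$, $\Lambda$ and $|\sS|$.

\subsection{The initial condition}
We need three more facts. First, let $(c_j)$ be real numbers indexed by the slices, and let $W_c:=2^{-N}e^{Nc_j}$ on $\Omega_{N,j}$. For paths bounded by $T+1$,
\begin{equation}\label{e.glue}
0\le\min_j\{\bar F_{N,j}-c_j\}-\bar F_N[W_c]\le C\ep_N.
\end{equation}
This is \cite[Lemma~7.1]{BM}. It is stated there for $c_j=\lambda\cdot(hm_{N,j})$, but these numbers enter the proof only as additive constants, and their values are never used.

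Second, for a single species, \cite[Lemma~7.4]{BM} gives
\begin{equation}\label{e.comp}
\big|\bar F_{N,j}(0,a)-I(m_{N,j})-\bar F_{N,k}(0,a)+I(m)\big|\le2\|a\|_{L^1}|m_{N,j}-m|+2\ep_N^2.
\end{equation}

Third, let $(\gamma^1,\si^1)$ and $(\gamma^2,\si^2)$ be two replicas from the Gibbs measure in \eqref{e.enriched}, and put $\mathsf r:=\gamma^1\wedge\gamma^2$. Under the averaged Gibbs measure, $\mathsf r$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$. Suppose now that $t=0$, that the path is $a$, and that $W$ is a product weight with field $y(a_s,m_s)$ on species $s$. The cascade recursion then factorizes over the sites. Under the averaged Gibbs measure, the spins $\si_i^1$ are independent, with mean $m_s$ for $i\in I_{N,s}$. Given $\mathsf r$, the products $\si_i^1\si_i^2$ are independent, with mean $z_{a_s,m_s}(\mathsf r)$. These standard properties follow from \cite[Lemmas~A.3 and~A.4]{BM}.

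\begin{lemma}[Error in the initial condition]\label{l.initial}
If $a\in\cQ_\infty^\sS$ has all its coordinates bounded by $T+1$, then $\bar F_{N,k}(0,a)\le\psi_m(a)+C\ep_N$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $a$ is an $n$-step path. At $t=0$, the slice free energy is the $\lambda$-weighted sum of one-species slice free energies \cite[Lemma~7.2]{BM}. Since $\lambda_s\ep_{|I_{N,s}|}\le\ep_N$, it suffices to treat one species. If $|m|=1$, both $\bar F_{N,k}(0,a)$ and $g_m(a)$ equal $\log2+\int_0^1a$, by the same lemma and \cite[Proposition~6.6]{BM}.

Otherwise, let $y:=y(a,m)$ and $G_j:=\bar F_{N,j}(0,a)$. The function $c\mapsto\bar F_N[W_c](0,a)$ is concave. At the point $c_j=ym_{N,j}$, its value is $\psi_\circ(a;y)$ and its gradient is $-\omega$, where $\omega$ is the binomial law with parameters $N$ and $(1+m)/2$. At the point $c_j=G_j$, its value is at least $-C\ep_N$, by \eqref{e.glue}. Since $\sum_j\omega_jm_{N,j}=m$, concavity gives
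\[
-C\ep_N\le\psi_\circ(a;y)-\sum_j\omega_j(G_j-ym_{N,j})=g_m(a)-\sum_j\omega_jG_j.
\]
We have $\sum_j\omega_j|m_{N,j}-m|\le N^{-1/2}$, and $\sum_j\omega_jI(m_{N,j})\ge I(m)$ by convexity. Averaging \eqref{e.comp} against $\omega$ thus gives $\sum_j\omega_jG_j\ge G_k-C\ep_N$.
\end{proof}

\begin{lemma}[Overlap concentration at time zero]\label{l.zero}
Let $a$ be an $n$-step path as in Lemma~\ref{l.initial}, and let $p:=\nabla\psi_m(a)$. Let $\la\cdot\ra$ be the Gibbs average for $\bar F_{N,k}(0,a)$, and write $R:=R_N(\si^1,\si^2)$. Then
\[
\bar F_{N,k}(0,a)\ge\psi_m(a)\qquad\text{and}\qquad\E\la|R-p(\mathsf r)|^2\ra\le C\ep_N.
\]
\end{lemma}

\begin{proof}
Let $W^\circ$ be the product weight whose factor at a site $i\in I_{N,s}$ is $\frac12\exp(y(a_s,m_s)(\si_i-m_s))$ if $|m_s|<1$, and $\frac12\mathbf 1_{\{\si_i=m_s\}}$ if $|m_s|=1$. Then $\bar F_N[W^\circ](0,a)=\psi_m(a)$, and $W^\circ=2^{-N}$ on $\Omega_{N,k}$. So $\la\cdot\ra$ is the Gibbs average $\la\cdot\ra^\circ$ of this product model, conditioned on the slice. By Lemma~\ref{l.initial},
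\[
0\le-\E\log\la\mathbf 1_{\Omega_{N,k}}\ra^\circ=N\big(\bar F_{N,k}(0,a)-\psi_m(a)\big)\le CN\ep_N.
\]
Let $Z:=\frac N4|R-p(\mathsf r)|^2$. Under $\E\la\cdot\ra^\circ$ and given $\mathsf r$, the coordinates of $R-p(\mathsf r)$ are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $1/N$. Hence $\E\la e^Z\ra^\circ\le2^{|\sS|/2}$. By Jensen's inequality,
\[
\E\la Z\ra\le\E\log\la e^Z\ra\le\log\E\la e^Z\ra^\circ-2\E\log\la\mathbf 1_{\Omega_{N,k}}\ra^\circ\le CN\ep_N.\qedhere
\]
\end{proof}

\subsection{The tangent at time zero}
By \cite[Theorem~5.1]{BCHIM}, the enriched free energy of the configurations with a prescribed empirical measure in each species is jointly convex in $(t,q)$, for every $N$. For $\pm1$ spins, that free energy is $\bar F_{N,k}$ up to an additive constant.

\begin{proposition}[Lower bound]\label{p.lower}
We have $\bar F_{N,k}(t,q)\ge f_m(t,q)-C\ep_N$.
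\end{proposition}

\begin{proof}
Let $(a,p)$ be an $m$-optimal pair. Choose $n$-step paths $q^n\to q$ and $a^n\to a$ in $L^1$, with coordinates bounded by $T+1$. By (S5), $p^n:=\nabla\psi_m(a^n)$ tends to $p$. We bound the convex function $\bar F_{N,k}$ from below by its tangent at $(0,a^n)$, which is computed by Gaussian integration by parts:
\[
\bar F_{N,k}(t,q^n)\ge\bar F_{N,k}(0,a^n)+\E\big\la t\xi(R)+(q^n-a^n)(\mathsf r)\cdot R\big\ra.
\]
The Gibbs average here is the one at $(0,a^n)$. We expand the integrand to second order around $R=p^n(\mathsf r)$ and apply Lemma~\ref{l.zero}. This gives
\[
\bar F_{N,k}(t,q^n)\ge\cJ_m(a^n,p^n)-C\|q^n+t\nabla\xi(p^n)-a^n\|_{L^1}-C\ep_N.
\]
As $n\to\infty$, the norm tends to zero by criticality, and $\cJ_m(a^n,p^n)$ tends to $f_m(t,q)$.
\end{proof}

\section{The upper bound on a slice}\label{s.upper}

\subsection{Overlap concentration under a local bound on the response}
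A path is regular if it is continuous and piecewise affine with finitely many pieces, and if its initial values and its slopes are all positive. At any time $t$ and any regular path $q$, \cite[Sections~3 to~5]{BM} constructs random probability measures $\la\cdot\ra_r$ on $\Omega_{N,k}$, for $r\in[0,1]$. Let $\boldsymbol m_{r,s}$ and $C_{r,s}$ be the mean and the covariance matrix of $(\si_i)_{i\in I_{N,s}}$ under $\la\cdot\ra_r$. Put
\[
p_{N,s}(r):=\E\la R_{N,s}\ra_r=\frac1N\E|\boldsymbol m_{r,s}|^2,\qquad V_s(r):=\E\la(R_{N,s}-p_{N,s}(r))^2\ra_r\le4.
\]
The coordinates of $\boldsymbol m_{r,s}$ have average $m_s$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{e.range}
\lambda_sm_s^2\le p_{N,s}\le\lambda_s.
\end{equation}
The construction also provides symmetric random matrices $K_{r,s}\succeq rC_{r,s}$, which are the diagonal blocks of the response matrix, and random variables $L_{r,s}$. Write $\kappa_s(r):=N^{-2}\E\tr K_{r,s}^2$. The function $p_{N,s}$ is absolutely continuous, and for every interval $\Delta\subset[0,1]$,
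\begin{gather}
\dr_q\bar F_{N,k}=p_N,\qquad|\dr_t\bar F_{N,k}-\cH(p_N)|\le C\sum_s\int_0^1V_s,\label{e.B1}\\
\dot p_{N,s}\ge2N\dot q_s\kappa_s,\label{e.B2}\\
V_s(r)\le\frac{\E\tr C_{r,s}^2}{N^2}+\Var L_{r,s},\qquad\E|L_{r,s}-L_{u,s}|^2\le16|p_{N,s}(r)-p_{N,s}(u)|,\label{e.B3}\\
\Var\Big(\int_\Delta L_{r,s}\d r\Big)\le\frac4{N^2}\int_\Delta\E\tr(K_{r,s}C_{r,s})\d r.\label{e.B4}
\end{gather}
In \cite{BM}, \eqref{e.B1} is Theorem~4.1 and Section~4.2, with derivatives taken along continuous piecewise affine variations. Inequality \eqref{e.B2} follows from the formula for $\dot p_{N,s}$ in the proof of Lemma~3.2, by keeping only the diagonal block. The bounds \eqref{e.B3} are in Sections~5.1 and~5.4, and \eqref{e.B4} is Proposition~5.4.

\begin{lemma}[Adapted partition of the levels]\label{l.partition}
Let $0<\delta\le1/2$ and $\eta>0$. Suppose that $\int_\Delta\kappa_s\le\delta^2|\Delta|$ for every interval $\Delta\subset[\eta,1-\eta]$ of length at least $\eta$. Then
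\[
\int_0^1V_s\le C\delta\sqrt{\log(1/\delta)}+\frac{C\eta}\delta.
\]
\end{lemma}

\begin{proof}
We omit the index $s$. Let $\Delta$ be an interval as in the statement, and suppose that $\Delta\subset[\rho,2\rho]$. On $\Delta$ we have $K_r\succeq\rho C_r$, so $\tr C_r^2\le\rho^{-1}\tr(K_rC_r)\le\rho^{-2}\tr K_r^2$. We also have the identity
\[
\int_\Delta\Var L_r\d r=\frac1{|\Delta|}\Var\Big(\int_\Delta L_r\d r\Big)+\frac1{2|\Delta|}\int_\Delta\int_\Delta\Var(L_r-L_u)\d r\d u.
\]
Since $|\Delta|\le\rho$, the bounds \eqref{e.B3} and \eqref{e.B4} give
\begin{equation}\label{e.one}
\int_\Delta V\le\frac{5\delta^2}\rho+8|\Delta|\osc_\Delta p_N.
\end{equation}

Let $J$ be the least integer with $2^{-J}\le\delta$. For $1\le j\le J$, put $\rho_j:=2^{-j}$, and let $o_j$ be the increment of $p_N$ over $[\rho_j,2\rho_j]$. Then $\sum_jo_j\le1$. We cut $[\rho_j,2\rho_j]$ into $\ell_j:=1+\lfloor\rho_j\sqrt{o_j}/\delta\rfloor$ intervals, over each of which $p_N$ increases by $o_j/\ell_j$. There are at most $C/\delta$ intervals in all. We intersect them with $[\eta,1-\eta]$, and we discard those that are then shorter than $\eta$. The part of $[0,1]$ left uncovered has length at most $\delta+C\eta/\delta$, and there we use $V\le4$. By \eqref{e.one}, the remaining intervals contribute at most
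\[
\sum_{j=1}^J\Big(\frac{5\ell_j\delta^2}{\rho_j}+\frac{8\rho_jo_j}{\ell_j}\Big)\le\sum_{j=1}^J\Big(\frac{5\delta^2}{\rho_j}+13\delta\sqrt{o_j}\Big)\le20\delta+13\delta\sqrt J.\qedhere
\]
\end{proof}

\subsection{An optimized interpolation}

\begin{proposition}[Upper bound]\label{p.upper}
We have $\bar F_{N,k}(t,q)\le f_m(t,q)+C\ep_N$.
\end{proposition}

\begin{proof}
Both sides are continuous in $q$, so we may assume that $q$ is regular. No constant below depends on its slopes.

\step{Step 1: the potential.}
By \cite[proof of Proposition~9.7]{BM}, problem \eqref{e.mart} has a minimizer of the form $\al_s=M^{a_s,m_s}$, with $a_s\le T$. For $x\ge0$ and $z\in[0,1]$, define
\[
\chi_s(x):=\int_0^x\big(\varrho_{a_s,m_s}(v)+(v-T)_+\big)\d v,\qquad\chi_s^*(z):=\sup_{x\ge0}\{zx-\chi_s(x)\}.
\]
By (S1), the derivative $\chi_s'$ is increasing and $3$-Lipschitz, with $\chi_s'(0)=m_s^2$ and $\chi_s'(T+1)>1$. In particular, $\chi_s^*$ is $(T+1)$-Lipschitz. The equality case of (S3) shows that $c_{T'}(M^{a_s,m_s})$ does not depend on $T'\ge T$. Applying (S3) with a large horizon, we obtain
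\begin{equation}\label{e.major}
\psi_m(b)\le\cC_T(\al)+\sum_s\lambda_s\int_0^1\chi_s(b_s(r))\d r\qquad\text{for all }b\in\cQ_\infty^\sS.
\end{equation}
Moreover, $\chi_s^*$ is at least the function $\varphi_s$ of \eqref{e.conj}, so
\begin{equation}\label{e.K}
q(r)\cdot(\lambda z)+t\xi(\lambda z)-\sum_s\lambda_s\chi_s^*(z_s)\le\cK_\al(q(r))\qquad\text{for all }z\in[0,1]^\sS.
\end{equation}

\step{Step 2: the optimal path.}
Let $\mathsf C_n$ be as in Section~\ref{s.visc}, with $n\ge2$, and let $r_j:=(j-\frac12)/n$. For $x\in\mathsf C_n$, let $\mathcal Tx$ be the continuous path that equals $x_j$ at $r_j$, is affine between these points, and is constant on $[0,r_1]$ and on $[r_n,1]$. We can write $\mathcal Tx=\frac1n\sum_j\phi_jx_j$, where the $\phi_j$ are probability densities. For $\tau\in[0,1]$, put
\[
\Theta(\tau,x):=\bar F_{N,k}\big(\tau t,\ \tau q+(1-\tau)\mathcal Tx\big)-\frac{1-\tau}n\sum_{j,s}\lambda_s\chi_s(x_{j,s}).
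\]
Fix $\tau\in(0,1)$. The first term is Lipschitz in $x$, and $\chi_s$ grows quadratically, so $\Theta(\tau,\cdot)$ attains its maximum at some $x\in\mathsf C_n$. The path $Q:=\tau q+(1-\tau)\mathcal Tx$ is regular. From now on, $p_N$, $V_s$ and $\kappa_s$ refer to the point $(\tau t,Q)$. Put $P_j:=\int_0^1\phi_jp_N$. By \eqref{e.B1}, the maximality of $x$ implies that
\[
\sum_{j,s}\big(P_{j,s}-\lambda_s\chi_s'(x_{j,s})\big)(x'_{j,s}-x_{j,s})\le0\qquad\text{for all }x'\in\mathsf C_n.
\]
By \eqref{e.range}, the equation $\lambda_s\chi_s'(v)=P_{j,s}$ has a smallest solution $v=x'_{j,s}\ge0$. Since $P_{j,s}$ increases with $j$, this defines a point $x'\in\mathsf C_n$. For this choice, every term of the sum is nonnegative, because $\chi_s'$ is increasing. All the terms therefore vanish, and
\begin{equation}\label{e.kkt}
P_{j,s}=\lambda_s\chi_s'(x_{j,s})\qquad\text{for all }j,s.
\end{equation}
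In particular, $x_{j,s}\le T+1$.

\step{Step 3: optimality bounds the response.}
Let $\Pi_j$ be the distribution function of $\phi_j$. Then $P_{j+1}-P_j=\int_0^1(\Pi_j-\Pi_{j+1})\dot p_N$. The difference $\Pi_j-\Pi_{j+1}$ is nonnegative. At the point $r_j+u/n$, with $u\in[0,1]$, it equals $1-\frac12((1-u)^2+u^2)\ge\frac12$. Let $d>0$ be the least slope of $Q_s$ on $[r_j,r_{j+1}]$, so that $d\ge(1-\tau)n(x_{j+1,s}-x_{j,s})$. By \eqref{e.B2} and \eqref{e.kkt},
\[
2Nd\int_{r_j}^{r_{j+1}}\kappa_s\le\int_{r_j}^{r_{j+1}}\dot p_{N,s}\le2(P_{j+1,s}-P_{j,s})\le6(x_{j+1,s}-x_{j,s})\le\frac{6d}{(1-\tau)n}.
\]
We can divide by $d$, however small it is. An interval $\Delta\subset[\frac1n,1-\frac1n]$ of length at least $\frac1n$ is covered by at most $3n|\Delta|$ of the intervals $[r_j,r_{j+1}]$. The assumption of Lemma~\ref{l.partition} on $\kappa_s$ thus holds with $\eta=1/n$ and $\delta=3((1-\tau)N)^{-1/2}$. We apply that lemma if $\delta\le1/2$, and we use $V_s\le4\le8\delta$ otherwise. In both cases,
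\begin{equation}\label{e.V}
\int_0^1V_s\le\frac{C\ep_N}{\sqrt{1-\tau}}+\frac{C\sqrt N}n.
\end{equation}

\step{Step 4: integration in $\tau$.}
By \eqref{e.kkt}, we have $x_{j,s}P_{j,s}-\lambda_s\chi_s(x_{j,s})=\lambda_s\chi_s^*(P_{j,s}/\lambda_s)$. Hence, at the maximizer,
\[
\dr_\tau\Theta(\tau,x)=t\,\dr_t\bar F_{N,k}(\tau t,Q)+\la q,p_N\ra-\frac1n\sum_{j,s}\lambda_s\chi_s^*(P_{j,s}/\lambda_s).
\]
Since $p_N$ is increasing and bounded, $\|p_N-\iota_nP\|_{L^1}\le C/n$. We may therefore replace the last sum by $\sum_s\lambda_s\int_0^1\chi_s^*(p_{N,s}/\lambda_s)$, at a cost of $C/n$. Then \eqref{e.B1}, \eqref{e.K} and \eqref{e.V} give
\begin{equation}\label{e.dtau}
\dr_\tau\Theta(\tau,x)\le\int_0^1\cK_\al(q(r))\d r+\frac{C\ep_N}{\sqrt{1-\tau}}+\frac{C\sqrt N}n.
\end{equation}

Let $\Gamma(\tau)$ be the maximum of $\Theta(\tau,\cdot)$ over the points of $\mathsf C_n$ whose entries are at most $T+1$. The function $\Gamma$ is Lipschitz on $[0,1]$. By Step~2, it equals the maximum over all of $\mathsf C_n$ when $0<\tau<1$. Wherever it is differentiable, its derivative is $\dr_\tau\Theta(\tau,x)$ at a maximizer, so \eqref{e.dtau} bounds $\Gamma'$ almost everywhere. We have $\Gamma(1)=\bar F_{N,k}(t,q)$. Since $\|\mathcal Tx-\iota_nx\|_{L^1}\le C/n$, Lemma~\ref{l.initial} and \eqref{e.major} give $\Gamma(0)\le\cC_T(\al)+C\ep_N+C/n$. The singularity in \eqref{e.dtau} is integrable, and so
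\[
\bar F_{N,k}(t,q)\le\cC_T(\al)+\int_0^1\cK_\al(q(r))\d r+C\ep_N+\frac{C\sqrt N}n.
\]
The first two terms add up to $f_m(t,q)$. We conclude by letting $n\to\infty$.
\end{proof}

\section{Returning to the full model}\label{s.end}

We now distinguish $\lambda_N$ from its limit $\lambda$ again.

\begin{proof}[Proof of Theorem~\ref{t.slices}]
Propositions~\ref{p.lower} and~\ref{p.upper} give the estimate with $f_m$ computed at $\lambda_N$. The horizon $T$ of Section~\ref{s.lower} is admissible in \eqref{e.mart} for every vector of proportions. We have $|c_T(\al_s)|\le\log2+\sqrt{2T}+T$, and the expression that defines $\cK_\al$ is Lipschitz in $\lambda$, uniformly in $\al$ and $z$. Replacing $\lambda_N$ by $\lambda$ therefore changes $f_m(t,q)$ by at most $C|\lambda_N-\lambda|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
The pointwise convergence follows from \eqref{e.min} and Proposition~\ref{p.visc}. By \eqref{e.glue} with $c_j=\lambda_N\cdot(hm_{N,j})$, and by Theorem~\ref{t.slices},
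\[
\Big|\bar F_N(t,q)-\min_k\{f_{m_{N,k}}(t,q)-\lambda\cdot(hm_{N,k})\}\Big|\le C\big(\ep_N+|\lambda_N-\lambda|\big).
\]
Every point of $[-1,1]^\sS$ is within $C/N$ of some $m_{N,k}$. By \eqref{e.lipm} and the modulus of continuity of $I$, this minimum differs from the one in \eqref{e.min} by at most $C\ep_N^2$. This proves \eqref{e.rate}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.sharp}]
The Gaussian Poincar\'e inequality gives $\Var F_N(t)\le2t\xi(\lambda_N)/N$, and the upper bound follows from \eqref{e.rate}.

For the lower bound, write $H_N(\si)=g\cdot v_\si$, where $g$ is a standard Gaussian vector. Let $\si$ and $\si'$ be independent samples from the disorder-averaged Gibbs measure. Projecting $F_N(t)$ on the linear functions of $g$, we find
\[
\Var F_N(t)\ge|\E\nabla_gF_N(t)|^2=\frac{2t}N\E\,\xi(R_N(\si,\si')).
\]
There are polynomially many slices, and the random free energy of each has Gaussian concentration at scale $N^{-1/2}$. By Theorem~\ref{t.slices} and the uniqueness of $m^*$, the magnetizations of $\si$ and $\si'$ thus converge to $m^*$ in probability. Given their slices, $\si$ and $\si'$ are independent and uniform, by permutation invariance. Hence $R_{N,s}(\si,\si')\to\lambda_s(m_s^*)^2$ in probability. Finally, $m_s^*=\dr_x\Phi_{a_s^*}(0,h_s)$ is nonzero because $h_s\ne0$. It follows that $\liminf_NN\Var F_N(t)\ge2t\,\xi(\lambda(m^*)^2)>0$.
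\end{proof}

\end{document}
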